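\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bff}{\mathbf f}
\newcommand{\bq}{\mathbf q}
\newcommand{\Div}{\mathbf{div}\,}
\newcommand{\divt}{\mathbf{div}_{\mathcal T}\,}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\jump}[1]{[\![#1]\!]}

\title{Least-Squares Neural Network (LSNN) Method\\ for the Inviscid Burgers Equation:\\ Selection of the Entropy Solution by Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

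\begin{document}
\maketitle

\begin{abstract}
The least-squares neural network (LSNN) method of Cai, Chen and Liu contains no entropy condition. It was nevertheless observed to compute entropy solutions, and the continuity of the network was suggested as the reason. Continuity alone does not suffice, because steep networks approximate admissible and inadmissible shocks equally well. This paper asks whether the entropy solution is the \emph{most} continuous of the candidates, and answers the question for the inviscid Burgers equation.

For $1<p<\infty$, the entropy solution minimizes $\int_0^T\sum_x|\jump{u}|^p\,dt$ among weak solutions of bounded variation, for all initial data and final times, if and only if $2\le p\le3$. In this range the minimizer is unique and stable. For step data and sufficiently accurate quadrature, the same range governs the LSNN method: among bounded networks with small discrete least-squares functional, those with the least $L^p$ modulus of continuity approach the entropy solution when $2\le p\le 3$, and can stay away from it for every other $p$. Choosing the least $L^1$ norm of the pointwise residual also gives the entropy solution. Neither rule distinguishes upward from downward jumps.
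\end{abstract}

\section{Introduction}\label{sec1}

Weak solutions of nonlinear hyperbolic conservation laws are not unique, so a numerical method needs a mechanism that selects the entropy solution. Mesh-based schemes use upwinding or artificial viscosity. Neural network methods with convergence guarantees usually put entropy inequalities in the loss function (see, e.g., \cite{CLL,DMM,Oubarka}). Minimizing the strong residual alone can fail to give a solution at all \cite{ETO}.

The LSNN method of \cite{CCL} minimizes the flux imbalance of a ReLU network over space-time control volumes, computed by a discrete divergence operator. It has no entropy or viscosity term, yet it produced the physical solution in the reported tests. In Section~5.1 of \cite{CCL}, the authors suggest that this may be due to the continuity of the approximation. Read literally, this explanation fails: a network with four hidden neurons approximates an expansion shock with vanishing loss (Lemma~\ref{upper}). But a continuous function must be steep to imitate a jump, and some weak solutions need more steepness than others. This leads to the following question.

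\begin{quote}
Among the networks that the discrete least-squares functional accepts, are the most continuous ones close to the entropy solution?
\end{quote}

In this paper, continuity is measured by the $L^p$ modulus of continuity. In the limit this assigns to a weak solution the cost $\cJ_p(u)=\int_0^T\sum_x|\jump{u}|^p\,dt$. The cost is unchanged by the reflection $(x,t)\mapsto(-x,T-t)$, which exchanges admissible and inadmissible shocks. It prefers a rarefaction wave to an expansion shock. The difficulty is that a weak solution may use an inadmissible jump early in order to weaken or delay admissible shocks later.

For the Burgers equation, we show that this never pays when $2\le p\le3$. In that range the admissible jumps of a weak solution alone cost at least as much as all the shocks of the entropy solution. For $1<p<2$ and for $p>3$ it can pay (Theorem~\ref{main}). We then carry both statements over to the LSNN method (Theorem~\ref{lsnn}).

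The closest earlier result is due to Blaser and Rivi\`ere \cite{BR}. They asked whether the absolute entropy production, which is $\cJ_3/12$ in our setting, has a minimizer among weak solutions, and what its properties are. They proved that a weak solution which minimizes it on \emph{every} interval $(0,t)$ is the entropy solution. Their setting is wider than ours, since it allows uniformly convex fluxes and unbounded variation. In our setting, the case $p=3$ of Theorem~\ref{main} shows that the entropy solution is indeed a minimizer and that one interval suffices. For $p\ne3$ the cost is not an entropy production, and we know of no earlier result. Dafermos' entropy rate criterion \cite{Daf73} uses the signed production, and Poliakovsky's principle \cite{Pol} contains the entropy at the final time. The $L^1$ methods of Lavery \cite{Lav} and of Guermond and Popov \cite{GP} treat stationary problems and include a viscous or one-sided term. Powers of the jump have also been studied as line energies for the eikonal equation \cite{ADM,IM}.

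Several of our tools are borrowed. We differentiate with respect to the positions of jumps as in \cite{BM}, compare a trajectory with the entropy semigroup as in the error formula of \cite{Bre}, and sum over interactions with Glimm's potential \cite{Gli}. Controlling the distance to the entropy solution through the Hamilton--Jacobi potential follows \cite{DOW,LO}.

The rest of the paper has the following plan. Section~\ref{sec2} states the variational principle, and Section~\ref{sec3} applies it to the LSNN method. Section~\ref{sec4} proves it for $2\le p\le3$. Section~\ref{sec5} gives explicit test problems, including the counterexamples. Technical lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec2}

Let $\bff(u)=(\frac12u^2,u)$, and let $\mathbf{div}$ be the divergence in $(x,t)$. Consider
\begin{equation}\label{pde}
\Div\bff(u)=u_t+(\tfrac12u^2)_x=0\quad\text{in }\R\times(0,T),\qquad u(\cdot,0)=u_0 .
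\end{equation}
Fix two states $u_L$ and $u_R$. Let $\cD_{B,X}$ be the set of functions on $\R$ with total variation at most $B$ that equal $u_L$ for $x<-X$ and $u_R$ for $x>X$. It carries the $L^1$ distance. Assume that $u_0\in\cD_{B_0,X_0}$, and put
\[
\Omega=(-X,X)\times(0,T),\qquad X>X_0+T\|u_0\|_\infty .
\]
Let $\cW$ be the set of weak solutions of \eqref{pde} for which there is a $B$ with $u(t):=u(\cdot,t)\in\cD_{B,X}$ for all $t$. We use the representative that is Lipschitz in $t$ for the $L^1$ distance. Denote the entropy semigroup by $S_t$. The entropy solution $u^*(t)=S_tu_0$ belongs to $\cW$. We refer to \cite{Daf} for its classical properties.

A solution $u\in\cW$ is called \emph{polygonal} if it is constant on each component of the complement of finitely many lines. A weak solution cannot jump across a horizontal line, so the lines may be taken of the form $x=x_i+s_it$.

For a function $w$ of bounded variation, let $\jump{w}(x)=w(x+)-w(x-)$. Define the \emph{jump functional} by
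\[
j_p(w)=\sum_x\big|\jump{w}(x)\big|^p,\qquad \cJ_p(u)=\int_0^Tj_p(u(t))\,dt .
\]
A superscript $\downarrow$ or $\uparrow$ restricts the sum to downward or upward jumps. Thus $\cJ_p=\cJ_p^\downarrow+\cJ_p^\uparrow$ and $\cJ_p^\uparrow(u^*)=0$. The $L^2(\Omega)$ norm is written $\|\cdot\|_{0,\Omega}$.

\begin{theorem}\label{main}
{\em (i)} Let $2\le p\le3$. Then every $u\in\cW$ satisfies
\begin{equation}\label{down}
\cJ_p^\downarrow(u)\ge\cJ_p(u^*)
\end{equation}
and, with a constant $C_*$ depending only on $p,X,T,B_0$,
\begin{equation}\label{stab}
\|u-u^*\|_{0,\Omega}^p\le C_*\big(\cJ_p(u)-\cJ_p(u^*)\big).
\end{equation}
In particular, $u^*$ is the unique minimizer of $\cJ_p$ over $\cW$.

{\em (ii)} Let $1<p<2$ or $p>3$. Then there are $T$, $X$, a step function $u_0$, and a polygonal $\hat u\in\cW$ with $\cJ_p(\hat u)<\cJ_p(u^*)$. Moreover, $|\hat u|\le\|u_0\|_\infty$, and $\hat u$ is constant near $x=\pm X$.
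\end{theorem}

\section{Least-Squares Neural Network Method}\label{sec3}

In this section $u_0$ is a left-continuous step function. Let $\cM_N$ be the set of functions of $(x,t)$ generated by a fully connected ReLU network of fixed architecture. We say that $\cM_N$ has \emph{width at least $n$} if it has at least two hidden layers and each hidden layer has at least $n$ neurons.

Let $\cT$ be a uniform partition of $\Omega$ into rectangles of size $h\times\delta$, with $\delta/h$ fixed. On each edge $E$, let $Q_E$ be the composite midpoint or trapezoidal rule with $\hat m$ sub-intervals. It satisfies
\begin{equation}\label{quad}
\Big|Q_E(\varphi)-\int_E\varphi\Big|\le\frac{|E|}{\hat m}\operatorname{Var}_E\varphi .
\end{equation}
The discrete divergence operator of \cite{CCL} is
\[
\divt\bff(v)\big|_K=\frac1{|K|}\sum_{E\subset\partial K}Q_E\big(\bff(v)\cdot\mathbf n\big),\qquad K\in\cT .
\]
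Let $\Gamma$ consist of the bottom, left and right sides of $\Omega$, and let $g$ equal $u_0$, $u_L$ and $u_R$ on them. For a fixed $\alpha>0$, the discrete least-squares functional, weighted so as to approximate $L^2$ norms, is
\[
\cL_\cT(v)=\sum_{K\in\cT}|K|\,\big(\divt\bff(v)|_K\big)^2+\alpha\sum_{E\subset\Gamma}Q_E\big((v-g)^2\big).
\]
Fix $M\ge\|u_0\|_\infty$. The networks accepted at tolerance $\varepsilon_h$ form the set
\[
\cA_h=\{v\in\cM_N:\ |v|\le M\text{ in }\Omega,\ \ \cL_\cT(v)\le\varepsilon_h\}.
\]

Extend $v$ by $u_L$ and $u_R$ for $|x|>X$. We rank accepted networks by one of the quantities
\[
\cR_p(v)=\frac1\rho\int_0^T\!\!\int_\R|v(x+\rho,t)-v(x,t)|^p\,dx\,dt,
\qquad
\cR_{\rm res}(v)=4\,\|\Div\bff(v)\|_{L^1(\Omega)} .
\]
The parameters depend on $h$, and we assume that, as $h\to0$,
\begin{equation}\label{param}
\varepsilon_h\to0,\qquad \hat m^2h\,\varepsilon_h\to\infty,\qquad\rho\to0,\qquad\rho/h\to\infty .
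\end{equation}
An example is $\hat m=\lceil1/h\rceil$ and $\varepsilon_h=\rho=h^{1/2}$. A family $v_h\in\cA_h$ is \emph{selected by} $\cR$ if $\cR(v_h)\le\inf_{\cA_h}\cR+o(1)$ as $h\to0$.

The next two lemmas describe the limits of accepted networks. The third shows that polygonal solutions reach the cost of the entropy solution.

\begin{lemma}\label{upper}
Let $p>1$. Let $\hat u\in\cW$ be polygonal, bounded by $M$, and constant near $x=\pm X$. Then there is an $n$ such that, if $\cM_N$ has width at least $n$, there are $w_h\in\cA_h$ for all small $h$ with
\[
\|w_h-\hat u\|_{0,\Omega}\to0,\qquad\cR_p(w_h)\to\cJ_p(\hat u),\qquad\cR_{\rm res}(w_h)\to\cJ_2(\hat u).
\]
\end{lemma}

\begin{proof}
Let $x=x_i+s_it$, $1\le i\le L$, be the lines of $\hat u$. For $\nu>0$ put
\[
Z_i=\nu^{-1}\big((x-x_i-s_it)_+-(x-x_i-s_it-\nu)_+\big).
\]
For each component $G$ of $\R\times(0,T)$ minus the lines, let $Z_i^G=Z_i$ if $G$ lies to the right of the $i$-th line, and $Z_i^G=1-Z_i$ otherwise. Set
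\[
w=\sum_G\hat u|_G\,\chi_G,\qquad\chi_G=\Big(\sum_iZ_i^G-L+1\Big)_+ .
\]
This is a network with two hidden layers. Since $\chi_G\le\prod_iZ_i^G$, we have $\sum_G\chi_G\le1$ and $|w|\le M$. Any further layers can pass on $w+M\ge0$ unchanged.

Fix $h$. For small $\nu$, we have $w(x,t)=\hat u(x-,t)$ at every quadrature point, so the boundary term of $\cL_\cT(w)$ vanishes. The exact flux of $\hat u$ through each $\partial K$ is zero. By \eqref{quad}, $|\divt\bff(w)|\le C/(\hat mh)$ on the $O(1/h)$ closed cells that meet a line, and it is zero on the others. Hence $\cL_\cT(w)\le C/(\hat m^2h)\le\varepsilon_h$ for small $h$.

By dominated convergence, $\cR_p(w)\to\cR_p(\hat u)$ as $\nu\to0$, and $\cR_p(\hat u)\to\cJ_p(\hat u)$ as $\rho\to0$. The $O(\nu)$-neighborhoods of the crossings of the lines contribute $O(\nu)$ to $\cR_{\rm res}(w)$. Elsewhere $w$ is locally constant or a linear ramp $W(x-st)$ between states $a,b$ with $s=(a+b)/2$, and then $\int|W-s|\,|W'|\,dx=(a-b)^2/4$. Taking $\nu$ small enough for each $h$ proves the lemma.
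\end{proof}

\begin{lemma}\label{lower}
Let $p>1$, fix $\cM_N$, and let $v_h\in\cA_h$ with $h\to0$. Then a subsequence converges in $L^2(\Omega)$ to a polygonal $u\in\cW$, and along it
\[
\cJ_p(u)\le\liminf\cR_p(v_h),\qquad\cJ_2(u)\le\liminf\cR_{\rm res}(v_h).
\]
\end{lemma}

\begin{lemma}\label{front}
Let $p>1$. There are polygonal $u^\nu\in\cW$, bounded by $\|u_0\|_\infty$ and constant near $x=\pm X$, with $\limsup_{\nu\to0}\cJ_p(u^\nu)\le\cJ_p(u^*)$.
\end{lemma}

These two lemmas are proved in the Appendix.

\begin{theorem}\label{lsnn}
Assume \eqref{param}.

{\em (i)} Let $\cR=\cR_p$ with $2\le p\le3$, or $\cR=\cR_{\rm res}$. For every step function $u_0$ and every $\epsilon_0>0$ there is an $n$ with the following property. If $\cM_N$ has width at least $n$, then $\cA_h$ is nonempty for small $h$, and every family selected by $\cR$ satisfies
\[
\limsup_{h\to0}\|v_h-u^*\|_{0,\Omega}\le\epsilon_0 .
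\]

{\em (ii)} Let $1<p<2$ or $p>3$, and take the problem in {\em Theorem~\ref{main}(ii)}. There are $\epsilon_0>0$ and $n$ with the following property. If $\cM_N$ has width at least $n$, then $\cA_h$ is nonempty for small $h$, and every family selected by $\cR_p$ satisfies
\[
\liminf_{h\to0}\|v_h-u^*\|_{0,\Omega}\ge\epsilon_0 .
\]
\end{theorem}

\begin{proof}
Put $p=2$ if $\cR=\cR_{\rm res}$. Let $\hat u$ and $n$ be as in Lemma~\ref{upper}. By Lemmas~\ref{upper} and \ref{lower}, every sequence $h\to0$ has a subsequence along which $v_h$ tends to a polygonal $u\in\cW$ with
\begin{equation}\label{sublevel}
|u|\le M\quad\text{and}\quad\cJ_p(u)\le\cJ_p(\hat u).
\end{equation}
If $2\le p\le3$, then \eqref{stab} gives
\begin{equation}\label{cea}
\limsup_{h\to0}\|v_h-u^*\|^p_{0,\Omega}\le C_*\big(\cJ_p(\hat u)-\cJ_p(u^*)\big),
\end{equation}
and (i) follows from Lemma~\ref{front}. For (ii), take $\hat u$ from Theorem~\ref{main}(ii). By Lemma~\ref{lsc} below, the polygonal solutions satisfying \eqref{sublevel} have a positive distance $\epsilon_0$ from $u^*$. This distance does not depend on the architecture.
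\end{proof}

\begin{remark}
A general $u_0\in\cD_{B_0,X_0}$ may first be replaced by a step function. Since $S_t$ is an $L^1$ contraction, this changes $u^*(t)$ by no more than the $L^1$ error in the data.
\end{remark}

\section{Jump Functional}\label{sec4}

This section proves Theorem~\ref{main}(i). The idea is to follow $u$ until a time $\tau$, continue with the entropy semigroup, and show that the total cost of the downward jumps is nondecreasing in $\tau$.

We work with smooth costs. Let
\begin{equation}\label{cost}
\sigma(r)=\int_0^rz\,\mu(z)\,dz,\qquad\mu\in C^2[0,\infty)\text{ concave and nondecreasing},\quad\mu(0)=0 .
\end{equation}
For $2\le p\le3$ and $\nu>0$, the function $\mu(r)=pr(r+\nu)^{p-3}$ is of this kind, because
\[
\mu'=p(r+\nu)^{p-4}\big(\nu+(p-2)r\big),\qquad\mu''=p(p-3)(r+\nu)^{p-5}\big(2\nu+(p-2)r\big).
\]
Its cost $\sigma(r)$ increases to $r^p$ as $\nu\downarrow0$. Let $j_\sigma(w)=\sum_x\sigma(|\jump w(x)|)$. By monotone convergence, \eqref{down} will follow from
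\begin{equation}\label{goal}
\int_0^Tj^\downarrow_\sigma(u(t))\,dt\ge\int_0^Tj_\sigma(u^*(t))\,dt .
\end{equation}

Define the remaining cost by
\[
V(\tau,w)=\int_\tau^Tj_\sigma(S_{t-\tau}w)\,dt .
\]
Define also the potential $\phi(y;\tau,w)=u_Ly-\frac12u_L^2\tau+\int_{-\infty}^y(w-u_L)$ and its Hopf--Lax evolution
\begin{equation}\label{hopf}
\Phi(x,t;\tau,w)=\min_y\Big\{\phi(y;\tau,w)+\frac{(x-y)^2}{2(t-\tau)}\Big\},\qquad\Phi_x=S_{t-\tau}w .
\end{equation}
Let $A(w)\ge0$ be the size of the largest upward jump of $w$. In this section $C$ depends only on $\mu$ and on the bound $B$ for the total variation. The following lemma is proved in the Appendix.

\begin{lemma}\label{cont}
$V$ is continuous on $[0,T]\times\cD_{B,X}$ for all $B$ and $X$.
\end{lemma}

\subsection{Merging of shocks}

The first estimate is algebraic. It will control the change in cost when the meeting point of two shocks moves. For a polynomial $q$ of degree at most two and for $a>b$, let
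\[
\cE(a,b)=\sigma(a-b)\,q''-2\mu(a-b)\big(q(a)+q(b)\big).
\]

\begin{lemma}\label{merge}
Let $a>b>c$ with $a-c\le B$. Assume that $q(a),q(b),q(c)\le e$ for some $e\ge0$. Then
\[
\cE(a,b)+\cE(b,c)-\cE(a,c)\ge-Ce\,(a-b)(b-c).
\]
\end{lemma}

\begin{proof}
Put $x=a-b$, $y=b-c$, $z=x+y$, and $D=\sigma(z)-\sigma(x)-\sigma(y)$. Since
\[
\frac{q''}2=\frac{q(a)}{xz}-\frac{q(b)}{xy}+\frac{q(c)}{yz},
\]
the left-hand side equals
\begin{equation}\label{coef}
-\frac{2H_1(x,y)}{xz}\,q(a)-\frac{2H_2(x,y)}{xy}\,q(b)-\frac{2H_1(y,x)}{yz}\,q(c),
\end{equation}
where $H_1(x,y)=D-xz(\mu(z)-\mu(x))$ and $H_2(x,y)=xy(\mu(x)+\mu(y))-D$. Both vanish at $y=0$, and
\begin{align*}
\partial_yH_1&=y\int_y^z\big(\mu'(r)-\mu'(z)\big)dr+x\int_0^x\big(\mu'(r)-\mu'(z)\big)dr,\\
\partial_yH_2&=x\int_0^x\big(\mu'(r)-\mu'(y+r)\big)dr+y\int_0^x\big(\mu'(y)-\mu'(y+r)\big)dr .
\end{align*}
As $\mu'$ is nonincreasing and Lipschitz on $[0,B]$, we get $0\le H_1\le Cx^2yz$ and $0\le H_2\le Cx^2y^2$. The three coefficients in \eqref{coef} therefore lie in $[-Cxy,0]$, which proves the lemma.
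\end{proof}

\subsection{Step functions}

For $0\le\theta\le\Theta$, let $w^\theta$ be a step function with fixed values $w_0=u_L,w_1,\dots,w_k=u_R$, where $w_i\ne w_{i-1}$ and $\sum|w_i-w_{i-1}|\le B$. Its jumps are at $\xi_i(\theta)=\xi_i(0)+c_i\theta$, and they are strictly ordered for $0<\theta<\Theta$. Let the starting time be $\tau(\theta)=\tau(0)+\lambda\theta\in[0,T)$, with $\lambda=0$ or $1$. Put
\[
s_i=\tfrac12(w_{i-1}+w_i),\qquad e=\sum_i|w_i-w_{i-1}|\,|c_i-\lambda s_i| .
\]
For $\lambda=1$, the number $e$ measures the violation of the Rankine--Hugoniot condition. Write $j_\sigma^\downarrow$ and $A$ for the values of $j^\downarrow_\sigma(w^\theta)$ and $A(w^\theta)$ on $0<\theta<\Theta$.

\begin{lemma}\label{step}
We have
\begin{equation}\label{stepV}
V(\tau(\Theta),w^\Theta)-V(\tau(0),w^0)\ge-\Theta\,(\lambda j_\sigma^\downarrow+Ce)
\end{equation}
and, for all $x$ and all $t>\tau(\Theta)$,
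\begin{equation}\label{stepP}
\big|\Phi(x,t;\tau(\Theta),w^\Theta)-\Phi(x,t;\tau(0),w^0)\big|\le\Theta\,(\lambda A^2/8+e).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Branches.} A minimizer in \eqref{hopf} cannot be at a downward jump, which is a concave corner of $\phi$. It lies in an interval of constancy or at an upward jump. Accordingly, $\Phi$ equals a \emph{plane} or a \emph{fan},
\[
P_i=w_ix-\tfrac12w_i^2t+\beta_i(\theta)\qquad\text{or}\qquad F_i=P_{i-1}(\xi_i,\tau)+\frac{(x-\xi_i)^2}{2(t-\tau)} .
\]
Here $\beta_0=0$ and $\beta_i=\beta_{i-1}-(w_i-w_{i-1})(\xi_i-s_i\tau)$, so $|\beta_i'|\le e$. For any branch, denote its $x$-derivative by $U$ and its $\theta$-derivative by $\psi$, and let $\kappa=U_x$. Each branch solves $\Phi_t+\frac12\Phi_x^2=0$. Hence
\begin{equation}\label{lin}
U_t+UU_x=0,\qquad\psi_t+U\psi_x=0,\qquad U_\theta=\psi_x .
\end{equation}
On a plane, $\kappa=0$ and $\psi=\beta_i'$. Where a fan is in use, $\kappa=1/(t-\tau)$, $w_{i-1}\le U\le w_i$, and
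\[
\psi=\big[\beta'_{i-1}-(U-w_{i-1})(c_i-\lambda s_i)\big]+\tfrac\lambda2(U-w_{i-1})(U-w_i).
\]
The bracket lies between $\beta_{i-1}'$ and $\beta_i'$. Therefore
\begin{equation}\label{psi}
|\psi|\le e\ \text{ on planes},\qquad-e-\lambda A^2/8\le\psi\le e\ \text{ on fans}.
\end{equation}
For fixed $(x,t)$, the function $\theta\mapsto\Phi$ is continuous. The set of $\theta$ for which a given branch is in use is semialgebraic, hence a finite union of intervals and points. So \eqref{psi} gives \eqref{stepP}.

\emph{Shocks.} The shocks of $S_{t-\tau}w^\theta$ issue from the downward jumps of $w^\theta$. They persist and may merge, and no others form. Indeed, the minimizers in \eqref{hopf} are monotone in $x$. The interval between the extreme minimizers at a shock contains a concave corner, and it grows with $t$. Its length is $(t-\tau)J$, where $J=U^--U^+$ is the strength and $\mp$ denote the left and right sides. For $t$ close to $\tau$, every shock lies between two planes.

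To each $(\theta,t)$ attach its pattern: the ordered list of branches in use on intervals of positive length, together with the list of junctions that are shocks. Each pattern occurs on a semialgebraic set. By $C^1$ cell decomposition \cite{vdD}, all but finitely many $\theta$ have a neighborhood on which there are $C^1$ functions
\[
\tau(\theta)=t_0(\theta)<t_1(\theta)<\dots<t_m(\theta)=T
\]
such that the pattern is constant for $t_{l-1}<t<t_l$. Fix such a $\theta$. By Lemma~\ref{cont}, it suffices to prove $dV/d\theta\ge-\lambda j^\downarrow_\sigma-Ce$ there.

On each of these cells, a shock $x=\gamma(\theta,t)$ separates two fixed branches. Their difference is a polynomial of degree at most two in $x$, and $\gamma$ is its only root with positive derivative $J$. Since $J$ is bounded below, the implicit function theorem shows that $\gamma$ is smooth up to $t=t_{l-1}$ and $t=t_l$, with
\[
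\gamma_t=\tfrac12(U^-+U^+),\qquad\gamma_\theta=(\psi^+-\psi^-)/J .
\]

\emph{Variation along a shock.} Let $D_t$ and $D_\theta$ be the total derivatives along $x=\gamma$. From \eqref{lin},
\[
D_t\psi^\pm=\pm\tfrac J2\psi_x^\pm,\qquad D_tJ=-\tfrac J2(\kappa^-+\kappa^+)\le0,
\]
\[
JD_\theta J=-2D_t(\psi^-+\psi^+)+(\kappa^--\kappa^+)(\psi^+-\psi^-).
\]
Since $\sigma'(J)=J\mu(J)$, these relations give
\begin{equation}\label{key}
D_\theta\sigma(J)+D_t\big[2\mu(J)(\psi^-+\psi^+)\big]=-\Lambda^-\psi^--\Lambda^+\psi^+,
\end{equation}
where
\[
\Lambda^\pm=\mu(J)(\kappa^\pm-\kappa^\mp)+J\mu'(J)(\kappa^-+\kappa^+).
\]
All fans have the same slope $1/(t-\tau)$. Hence $\Lambda^\pm\ge0$ whenever the branch on that side is a fan. By \eqref{psi}, it follows that $-\Lambda^\pm\psi^\pm\ge-e|\Lambda^\pm|$ in all cases. Moreover, $|\Lambda^\pm|\le-4\mu'(0)D_tJ$. Integrating \eqref{key}, we obtain
\begin{equation}\label{arc}
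\frac d{d\theta}\int_{t_{l-1}}^{t_l}\sigma(J)\,dt\ge Y_l-Y_{l-1}+8\mu'(0)\,e\int_{t_{l-1}}^{t_l}D_tJ\,dt,
\end{equation}
where $Y_i$ is the value of $\sigma(J)\,t_i'-2\mu(J)(\psi^-+\psi^+)$ on this arc at $t=t_i$.

\emph{Summation.} Sum \eqref{arc} over all arcs. Strengths add when shocks merge, so the integrals contribute at least $-8\mu'(0)eB$. At $t_0$ we have $t_0'=\lambda$ and both branches are planes, so the contribution is at least $-\lambda j_\sigma^\downarrow-4\mu'(0)eB$. At $t_m$ we have $t_m'=0$ and $\psi^\pm\le e$, so it is at least $-4\mu'(0)eB$.

It remains to treat $0<l<m$. Let a shock leave the point $(\bar x(\theta),t_l(\theta))$. Then $r\ge1$ shocks arrive there. The solution is Lipschitz between shocks, so their states at this point are $(a_0,a_1),\dots,(a_{r-1},a_r)$ with $a_0>\dots>a_r$, and the outgoing states are $(a_0,a_r)$. Let $\Pi(\theta)$ be the value of $\Phi$ at the point. Since the patterns are fixed, every branch adjacent to these shocks takes the value $\Pi(\theta)$ there for all nearby $\theta$. Differentiating this identity shows that each such branch satisfies
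\[
\psi=q(U),\qquad\text{where }q(a)=\Pi'-a\,\bar x'+\tfrac12a^2\,t_l' .
\]
Thus $q''=t_l'$, and $q(a_i)\le e$ by \eqref{psi}. The contribution of the point is
\[
\sum_{i=1}^r\cE(a_{i-1},a_i)-\cE(a_0,a_r)=\sum_{i=2}^r\big[\cE(a_0,a_{i-1})+\cE(a_{i-1},a_i)-\cE(a_0,a_i)\big].
\]
By Lemma~\ref{merge}, this is at least $-Ce\sum_{i<i'}J_iJ_{i'}$, summed over pairs of incoming shocks. The same sum over \emph{all} pairs of shocks is initially at most $B^2$, does not increase between mergers, and drops at each merger by exactly the sum over incoming pairs. So all these points together contribute at least $-CeB^2$. This proves \eqref{stepV}.
\end{proof}

\begin{lemma}\label{lip}
For $w,\tilde w\in\cD_{B,X}$, we have $|V(\tau,w)-V(\tau,\tilde w)|\le C\|w-\tilde w\|_{L^1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{cont}, we may assume that both are step functions. Let $w^\theta$ equal $\tilde w$ for $x<\theta$ and $w$ for $x>\theta$. Its variation is at most $4B$. While $\theta$ moves between consecutive jump points of $w$ or $\tilde w$, \eqref{stepV} applies with $\lambda=0$ and $e=|w(\theta)-\tilde w(\theta)|$. Sum these inequalities, and then exchange $w$ and $\tilde w$.
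\end{proof}

\subsection{Solutions of bounded variation}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $u\in\cW$. By Lemma~\ref{lip} and the bound $j_\sigma\le\sigma(B)$, the function $F(\tau)=V(\tau,u(\tau))$ is Lipschitz. We claim that
\begin{equation}\label{claim}
F'(\tau)\ge-j^\downarrow_\sigma(u(\tau))\quad\text{for a.e. }\tau .
\end{equation}
Since $F(T)=0$ and $F(0)=\int_0^Tj_\sigma(u^*(t))\,dt$, this gives \eqref{goal}.

For $w\in\cD_{B,X}$ and $c\in C_c^\infty(\R)$, put
\[
\bar w(x)=\tfrac12\big(w(x-)+w(x+)\big),\qquad e_c(w)=\int|\bar w-c|\,d|w'| .
\]
For small $\theta>0$, define $w^\theta$ by $w^\theta(x+\theta c(x))=w(x)$. We first show that
\begin{equation}\label{BV}
V(\tau+\theta,w^\theta)-V(\tau,w)\ge-\theta\big(j_\sigma^\downarrow(w)+Ce_c(w)\big).
\end{equation}
For step functions this is \eqref{stepV} with $\lambda=1$. In general, cut $[-X,X]$ into open intervals of length at most $1/n$, on each of which the variation of $w$ is at most $1/n$. On each interval replace $w$ by its value at a point of continuity. The resulting $w_n\in\cD_{B,X}$ is within $1/n$ of $w$. Since $|\sigma(a)-\sigma(b)|\le C|a-b|(a+b)$, we have $j^\downarrow_\sigma(w_n)\to j^\downarrow_\sigma(w)$. Clearly $A(w_n)\to A(w)$.

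The size of the jump of $w_n$ at a partition point $\xi$ is at most $|w'|(I)$, where $I$ is the interval between the adjacent sample points. The difference $|\bar w-\bar w_n(\xi)|$ is $O(1/n)$ at $\xi$. On $I\setminus\{\xi\}$, which has $|w'|$-measure at most $2/n$, it is at most $|\jump w(\xi)|+O(1/n)$. Summing over $\xi$ gives $e_c(w_n)\le e_c(w)+O(1/n)$. Now \eqref{BV} follows from Lemma~\ref{cont}.

The chain rule $(\frac12w^2)'=\bar w\,w'$ shows that $u_t+cu_x=(c-\bar u)u_x$. This measure has mass $e_c(u(t))\,dt$ on time slices. Integrate along the flow of $c$, which differs from $x+\theta c(x)$ by $O(\theta^2)$. At every Lebesgue point $\tau$ of $t\mapsto e_c(u(t))$, we get
\begin{equation}\label{transport}
\|u(\tau+\theta)-u(\tau)^\theta\|_{L^1}\le\theta\,e_c(u(\tau))+o(\theta).
\end{equation}
Let $c$ range over a countable family whose restrictions are dense in $C[-X,X]$. By \eqref{BV}, \eqref{transport} and Lemma~\ref{lip}, for a.e.\ $\tau$ and all these $c$,
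\[
F'(\tau)\ge-j_\sigma^\downarrow(u(\tau))-Ce_c(u(\tau)).
\]
The constant does not depend on $c$. Continuous functions are dense in $L^1$ of a finite Borel measure, so $\inf_ce_c(u(\tau))=0$. This proves \eqref{claim}, and hence \eqref{down}.

To prove \eqref{stab}, fix $(x,t)$ and let $G(\tau)=\Phi(x,t;\tau,u(\tau))$ for $\tau<t$. The function $\Phi$ is Lipschitz in $\tau$ and in $w$. The preceding argument, with \eqref{stepP} in place of \eqref{stepV}, gives $|G'(\tau)|\le A(u(\tau))^2/8$ a.e. Therefore the difference of the potentials of $u^*$ and $u$,
\[
\Delta(x,t)=\Phi(x,t;0,u_0)-\phi(x;t,u(t))=G(0)-G(t-),
\]
satisfies
\[
\|\Delta\|_\infty\le\frac18\int_0^TA(u(\tau))^2\,d\tau\le\frac18\,T^{1-2/p}\,\cJ_p^\uparrow(u)^{2/p}.
\]
The function $\Delta$ is Lipschitz and vanishes for $t=0$ and for $|x|\ge X$. It satisfies $\Delta_t+u^*\Delta_x=\frac12(u-u^*)^2$ a.e. Integration by parts yields
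\[
\|u-u^*\|_{0,\Omega}^2\le2\,(2X+TB_0)\,\|\Delta\|_\infty .
\]
Finally, $\cJ_p^\uparrow(u)\le\cJ_p(u)-\cJ_p(u^*)$ by \eqref{down}. The last three estimates give \eqref{stab}.
\end{proof}

\section{Test Problems}\label{sec5}

All problems in this section are solved by hand. Sections~\ref{big} and \ref{small} prove Theorem~\ref{main}(ii). In both, a cheap inadmissible jump postpones the merging of two shocks.

\subsection{Riemann problems}

Consider the data of the first two tests in \cite{CCL}, and let $2\le p\le3$.

\medskip\noindent{\bf Shock.} For $u_L=1$ and $u_R=0$, the entropy solution is polygonal with one line. Lemma~\ref{upper} applies with $\hat u=u^*$ and $n=2$. By \eqref{cea}, selected networks converge to $u^*$ as $h\to0$. In particular this holds for the architecture 2-10-10-1 used in \cite{CCL}.

\medskip\noindent{\bf Rarefaction.} For $u_L=0$ and $u_R=1$, the expansion shock is a limit of accepted 2-2-2-1 networks, so acceptance alone does not select $u^*$. A fan of $L$ equal upward jumps has cost $TL^{1-p}$ and needs $n=2L$. For this width, \eqref{cea} gives $\limsup_{h\to0}\|v_h-u^*\|_{0,\Omega}^p\le C_*TL^{1-p}$.

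\subsection{A counterexample for $p>3$}\label{big}

Let $T=3$, and let $u_0$ equal $1$, $0$ and $-1$ on $x<-1$, $|x|<1$ and $x>1$. The two shocks of $u^*$ merge at $t=2$, so $\cJ_p(u^*)=4+2^p$.

For small $\epsilon>0$, let $\hat u$ have three more jumps issuing from the origin, with states $0,-\epsilon,\epsilon,0$ and speeds $-\epsilon/2,0,\epsilon/2$. Whenever jumps meet, they continue as a single jump with the Rankine--Hugoniot speed. The large shocks absorb the small downward jumps at $t_1=2/(1+\epsilon)$, and they reach $x=0$ at $t_2=2/(1-\epsilon^2)$. Hence
\begin{align*}
\cJ_p(\hat u)&=2t_1(1+\epsilon^p)+2(t_2-t_1)(1+\epsilon)^p+t_2(2\epsilon)^p+(3-t_2)2^p\\
&=\cJ_p(u^*)-2\,(2^p-2p-2)\,\epsilon^2+O(\epsilon^3).
\end{align*}
Since $2^p>2p+2$ for $p>3$, we have $\cJ_p(\hat u)<\cJ_p(u^*)$ for small $\epsilon$.

\subsection{A counterexample for $1<p<2$}\label{small}

Let $T=2/\epsilon$. Let $u_0$ be odd, and equal to $1$ on $(0,1-\epsilon)$, to $-1$ on $(1-\epsilon,2)$, and to $0$ on $(2,\infty)$. Put
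\[
J_0(t)=2\min\{1,1/t\},\qquad I=2\int_0^TJ_0^p\,dt\le\frac{2^{p+1}p}{p-1}.
\]
The two shocks of $u^*$ have strength $2$ until $t=1-\epsilon$. Since $tJ$ is nondecreasing, each has strength at least $(1-\epsilon)J_0$ before they merge, and the merged shock has strength at least $2(1-\epsilon)J_0$.

The initial potential is even, vanishes at $\pm2$, and is at least $2\epsilon$ on $[-1+\epsilon,1-\epsilon]$. For $x=0$ and $t>1/\epsilon$, the minimizers in \eqref{hopf} therefore lie outside this interval, on both sides of it. So the shocks have merged by $t=1/\epsilon$, and
\begin{equation}\label{ex1}
\cJ_p(u^*)\ge(1-\epsilon)^p\Big(I+(2^p-2)\int_{1/\epsilon}^{2/\epsilon}J_0^p\,dt\Big)=I+\frac{(2^p-2)^2}{p-1}\,\epsilon^{p-1}+O(\epsilon).
\end{equation}

Now let all five jumps of $u_0$ travel with their Rankine--Hugoniot speeds until $\tau=4\epsilon$, and continue with the entropy semigroup. Call this solution $u$. At time $\tau$, the four intervals between the jumps all have length $1-\epsilon$. So the two shocks stay at $\pm(1-\epsilon)$ and never merge. Their strength for $t>\tau$ is
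\[
2\min\Big\{1,\frac{1-\epsilon}{t-\tau}\Big\}\le(1+3\epsilon)J_0(t).
\]
Hence
\begin{equation}\label{ex2}
\cJ_p(u)\le(1+3\epsilon)^pI+4\epsilon\,(2+2^p)=I+O(\epsilon).
\end{equation}
Since $p-1<1$, \eqref{ex1} and \eqref{ex2} give $\cJ_p(u)<\cJ_p(u^*)$ for small $\epsilon$. Applying Lemma~\ref{front} from time $\tau$ gives a polygonal $\hat u$ with the same strict inequality. This completes the proof of Theorem~\ref{main}(ii).

\medskip
The saving in these examples cannot be achieved arbitrarily close to $u^*$. This is the content of the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lsc}
In the problems of {\em Sections~\ref{big}} and {\em\ref{small}}, let $u_k\in\cW$ be polygonal, with $|u_k|\le M$ and $\|u_k-u^*\|_{0,\Omega}\to0$. Then $\liminf\cJ_p(u_k)\ge\cJ_p(u^*)$.
\end{lemma}

\section{Discussion and Conclusion}\label{sec6}

For the Burgers equation, the suggestion in \cite{CCL} that continuity selects the physical solution has a precise and correct form. The discrete divergence operator enforces conservation, and the most continuous accepted networks approximate the entropy solution, provided that continuity is measured in $L^p$ with $2\le p\le3$. The least-squares exponent $p=2$ is an endpoint of this range. The selection rule is invariant under reversal of space and time, so the direction of time comes only from the data being prescribed at $t=0$.

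The results have limits. They concern global minimizers of an explicit rule, and we have not shown that gradient-based training follows such a rule. The mesh is refined before the network is enlarged, and the number of quadrature points per edge must grow as in \eqref{param}. Lemma~\ref{merge} and identity \eqref{key} use the quadratic flux. Which jump costs select the entropy solution for other fluxes, or in several dimensions, is not settled here.

\section{Appendix}

This appendix proves Lemmas~\ref{cont}, \ref{front}, \ref{lower} and \ref{lsc}. The first two rest on the following fact.

\begin{lemma}\label{semi}
Let $w_n\to w$ in $\cD_{B,X}$. Assume that $w_n(x')-w_n(x)\le C(x'-x)+\epsilon_n$ for a.e.\ $x<x'$, where $\epsilon_n\to0$. Let $\sigma\ge0$ be convex, with $\sigma(0)=0$ and $\sigma(r)=o(r)$ as $r\to0$. Then $\limsup j_\sigma(w_n)\le j_\sigma(w)$. If moreover $j_3(w_n)\to j_3(w)$, then $j_\sigma(w_n)\to j_\sigma(w)$.
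\end{lemma}

\begin{proof}
List the jumps of $w_n$ by decreasing size $J_{n,i}\le B/i$, padding with zeros if necessary, and let $x_{n,i}$ be their positions. From any subsequence extract one with $J_{n,i}\to J_i$ and $x_{n,i}\to x_i$ for all $i$. The terms of $j_\sigma(w_n)$ with $i>k$ sum to at most $B\sup_{r\le B/k}\sigma(r)/r$. Hence $j_\sigma(w_n)\to\sum_i\sigma(J_i)$, and likewise for $j_3$.

By the one-sided bound, the jumps with $J_i>0$ are downward for large $n$. Apply that bound between finitely many of them that converge to a point $x$, let $n\to\infty$, and shrink the surrounding interval to $x$. This gives
\[
\sum_{i:\,x_i=x}J_i\le|\jump w(x)| .
\]
The first claim follows because $\sigma$ is nondecreasing and superadditive. If $\sum_iJ_i^3=j_3(w)$, then each jump of $w$ corresponds to exactly one nonzero $J_i$, which equals its size. This gives the second claim.
\end{proof}

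\begin{proof}[Proof of Lemma~\ref{cont}]
$V$ is Lipschitz in $\tau$, uniformly in $w$. Fix $\tau$, put $T'=T-\tau$, and let $w_n\to w$. Then $S_tw_n\to S_tw$ in $L^1$, and Oleinik's inequality gives the one-sided bound with $C=1/t$. So $\limsup j_3(S_tw_n)\le j_3(S_tw)$ for each $t>0$. On the other hand, the energy identity
\[
\frac1{12}\int_0^{T'}j_3(S_tw)\,dt=\frac12\int_\R\big(w^2-(S_{T'}w)^2\big)dx+\frac{T'}3(u_L^3-u_R^3)
\]
shows that the time integrals converge. Since $j_3\le B^3$, it follows that $j_3(S_tw_n)\to j_3(S_tw)$ in $L^1(0,T')$. Every subsequence thus has a further subsequence that converges for a.e.\ $t$. The second part of Lemma~\ref{semi} and dominated convergence finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{front}]
Take a grid of spacing at most $\nu$ that contains the values of $u_0$. Let $f^\nu$ be the piecewise linear interpolant of $u^2/2$ on it, and let $u^\nu$ be the entropy solution for the flux $f^\nu$. By \cite{Daf72} and \cite[Chapter~2]{HR}, $u^\nu$ has finitely many straight fronts and takes values in the grid. It obeys the same bounds on size, variation and propagation speed as $u^*$, and $u^\nu(t)\to u^*(t)$ in $L^1$. Since $f^\nu(u)=u^2/2$ on the grid, $u^\nu$ is a polygonal element of $\cW$.

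By the Hopf--Lax formula for $f^\nu$, we have $(x-y(x))/t\in\partial f^\nu(u^\nu(x,t))$ for a nondecreasing function $y$. So $|u^\nu-(x-y(x))/t|\le\nu/2$, and
\[
u^\nu(x',t)-u^\nu(x,t)\le(x'-x)/t+\nu\quad\text{for a.e. }x<x' .
\]
Apply Lemma~\ref{semi} with $\sigma(r)=r^p$, and integrate in $t$ using $j_p\le B_0^p$.
\end{proof}

The remaining proofs use entropies to bound jump costs from below, as is done for line energies in \cite{ADM,IM}. For a Lipschitz function $\eta$, put
\[
\bq_\eta(u)=\Big(\int_0^uk\,\eta'(k)\,dk,\ \eta(u)\Big),\qquad D_\eta(a,b)=\int_a^b\eta'(k)\Big(k-\frac{a+b}2\Big)dk .
\]
For a piecewise smooth weak solution $u$, the measure $\Div\bq_\eta(u)$ is carried by the jump curves, where it equals $D_\eta(u^-,u^+)\,dt$.

\begin{proof}[Proof of Lemma~\ref{lower}]
Constants here may depend on the architecture, but not on $h$. Each $v_h$ is affine on the members of a partition of $\Omega$ into convex polygons with at most $C$ vertices in total. Since $|v_h|\le M$, its variation on any segment is at most $C$.

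\emph{Consistency.} By \eqref{quad}, $\|v_h-g\|_{L^1(\Gamma)}\le C(\varepsilon_h^{1/2}+h)$. We claim that, for Lipschitz $\varphi$ with compact support in $\R\times[0,T)$,
\begin{equation}\label{consist}
\Big|\iint\bff(v_h)\cdot\nabla\varphi+\int u_0\,\varphi(\cdot,0)\Big|\le C(\varepsilon_h^{1/2}+h)\|\varphi\|_\infty+Ch\|\nabla\varphi\|_\infty .
\end{equation}
After integration by parts, it remains to bound $\int_\Omega\varphi\,\Div\bff(v_h)$. Replacing $\varphi$ on each cell by its central value $\varphi_K$ costs $Ch\|\nabla\varphi\|_\infty$, because $\|\nabla v_h\|_{L^1(\Omega)}\le C$. Next replace the edge integrals by $Q_E$. By \eqref{quad}, the errors sum to at most $C$ over all edges, and to at most $Ch$ over the edges on $\partial\Omega$. The error on an interior edge is multiplied by $\varphi_K-\varphi_{K'}=O(h\|\nabla\varphi\|_\infty)$. What is left is $\sum_K\varphi_K|K|\,\divt\bff(v_h)$, which is $O(\varepsilon_h^{1/2}\|\varphi\|_\infty)$. This proves \eqref{consist}.

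\emph{Strips.} We pass to subsequences freely. Assume that the vertices converge. Their limiting times cut $(0,T)$ into finitely many open intervals. Fix one of them, $I$. Over any compact subinterval of $I$ and for small $h$, the partition consists of a fixed number of strips between non-crossing lines. Add the two strips $X<|x|<X+1$.

Write a strip as $x=\ell(t)+y\,\omega(t)$ with $0<y<1$. The functions $\ell$ and $\omega$, and the values of $v_h$ on the two sides, are bounded and affine in $t$. So we may assume that they converge. Then $v_h$ converges uniformly in these coordinates to a continuous function $W(y,t)$ that is affine in $y$. The width $\omega$ is positive and affine, so on compact subintervals it is comparable to its value $\bar\omega$ at the midpoint of $I$. Assume that $\bar\omega/\rho$ converges in $[0,\infty]$. Call the strip \emph{thin} if the limit is zero, and \emph{wide} otherwise.

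Let $\varphi=\zeta(t)\vartheta(y)$ on a strip, with $\zeta\in C_c^\infty(I)$. The integral of $\bff(v_h)\cdot\nabla\varphi$ over the strip tends to
\begin{equation}\label{strip}
\int_I\int_0^1\Big[\zeta'\vartheta\,\omega W+\zeta\vartheta'\big(\tfrac12W^2-(\ell'+y\omega')W\big)\Big]dy\,dt,
\end{equation}
where $\ell$ and $\omega$ now denote the limits. If a continuous $\varphi$ has this form on each strip, with $\vartheta$ constant on the thin ones, then $h\|\nabla\varphi\|_\infty=O(h/\rho)\to0$. By \eqref{consist}, the expressions \eqref{strip} then sum to zero.

If a strip has positive limiting width, the limit of $v_h$ on it is an affine function of $(x,t)$ that solves the Burgers equation. It is therefore constant. Suppose that a wide strip collapses to a line of speed $s$. Taking $\vartheta(0)=\vartheta(1)=0$ shows that $\frac12W^2-sW$, and hence $W$, is independent of $y$.

Now take two consecutive wide strips, with limits $W_1$ and $W_2$. Their facing sides, and any thin strips between them, tend to one line, of speed $s$ say. Let $\vartheta$ rise from $0$ to $1$ in the first strip, equal $1$ on the thin strips, and fall to $0$ in the second. Concentrating $\vartheta'$ at the facing sides in \eqref{strip} gives $\frac12W_1^2-sW_1=\frac12W_2^2-sW_2$, that is,
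\begin{equation}\label{RH}
W_2\in\{W_1,\ 2s-W_1\}.
\end{equation}
Starting from $u_L$ and using continuity in $t$, we find that $W$ is constant on every wide strip. Thus $v_h$ converges boundedly a.e.\ to a function $u$ that is constant off finitely many lines. By \eqref{consist}, $u\in\cW$.

\emph{Lower bounds.} Fix $t\in I$ and a jump of $u(t)$ from $a$ to $b$. By \eqref{RH}, every wide strip that collapses onto this jump carries the value $a$ or $b$. So, on a fixed small interval around the jump, $v_h(\cdot,t)$ is within $o(1)$ of $\{a,b\}$ outside a set of measure $o(\rho)$. It is close to $a$ near the left end and to $b$ near the right end. For all $x\in[0,\rho)$ outside a set of measure $o(\rho)$, the progression $x+\rho\mathbb Z$ avoids the exceptional set. It then contains two consecutive points in the interval at which the values differ by $|a-b|+o(1)$. Summing over the jumps gives
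\[
\liminf\frac1\rho\int_\R|v_h(x+\rho,t)-v_h(x,t)|^p\,dx\ge j_p(u(t)).
\]
Fatou's lemma gives the bound for $\cR_p$.

For $\cR_{\rm res}$, take a front of $u$ with states $a,b$ and speed $s$, and let $\eta(k)=|k-s|$. Then $|D_\eta(a,b)|=(a-b)^2/4$, and $|\Div\bq_\eta(v_h)|\le|\Div\bff(v_h)|$ a.e.\ in $\Omega$. Let $0\le\varphi\le1$ be a cutoff around a compact piece of this front, whose support meets no other front. Since $v_h\to g$ in $L^1(\Gamma)$,
\[
\frac{(a-b)^2}4\int_{\rm front}\varphi\,dt=\lim\Big|\iint\bq_\eta(v_h)\cdot\nabla\varphi\Big|\le\liminf\int_\Omega\varphi\,|\Div\bff(v_h)| .
\]
Sum over cutoffs with disjoint supports that exhaust the fronts. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lsc}]
First let $1<p<2$. Take $\eta$ with $0\ne\eta'\in C_c^\infty(\R)$. Then $|D_\eta(a,b)|\le C\min\{|a-b|,|a-b|^3\}$, so we may normalize $\eta$ by $\sup_{a\ne b}|D_\eta(a,b)|/|a-b|^p=1$. This normalization is preserved when $\eta'(k)$ is replaced by $\pm r^{p-2}\eta'((k-k_0)/r)$ with $r>0$. Hence, for each pair $a_0\ne b_0$ and each $\epsilon'>0$, there is an $\eta$ with
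\[
|D_\eta(a,b)|\le|a-b|^p\ \text{ everywhere},\qquad D_\eta(a,b)\ge(1-\epsilon')|a-b|^p\ \text{ near }(a_0,b_0).
\]
The shock set of $u^*$ consists of finitely many arcs with continuous traces. Choose finitely many cutoffs $0\le\varphi_i\le1$ with disjoint supports, such that one entropy $\eta_i$ serves on the support of $\varphi_i$, and $\sum_i\varphi_i=1$ on a part of the shock set that carries all but $\epsilon'$ of the cost. Then
\[
\cJ_p(u_k)\ge-\sum_i\iint\bq_{\eta_i}(u_k)\cdot\nabla\varphi_i\ \longrightarrow\ -\sum_i\iint\bq_{\eta_i}(u^*)\cdot\nabla\varphi_i\ge(1-\epsilon')\big(\cJ_p(u^*)-\epsilon'\big).
\]
Let $\epsilon'\to0$.

Now let $p>3$, so that $u^*$ is polygonal. The potentials $\phi_k$ of $u_k$ converge uniformly to that of $u^*$. Take a piece $t_1\le t\le t_2$ of a shock of $u^*$, with states $a>b$ and speed $s$, and a closed tube around it that meets no other shock. Let $m_k(t)$ be the maximum of $\phi_k-sx+\frac12s^2t$ over the section of the tube at time $t$. For $u^*$, this maximum is attained only on the shock, and it decreases at the rate $(a-b)^2/8$.

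For large $k$, the maximum $m_k(t)$ is therefore attained only in the interior. In particular it is attained at a jump of $u_k$ with $u_k^-\ge s\ge u_k^+$. Differentiating along that jump gives, for a.e.\ $t$,
\[
m_k'(t)=\tfrac12(u_k^--s)(u_k^+-s)\ge-\tfrac18A_k(t)^2,
\]
where $A_k(t)$ is the size of the largest jump of $u_k(t)$ in the tube. Since $m_k(t_2)-m_k(t_1)\to-(a-b)^2(t_2-t_1)/8$, we get $\liminf\int_{t_1}^{t_2}A_k^2\,dt\ge(a-b)^2(t_2-t_1)$. By Jensen's inequality, the same holds with the exponent $p$ in place of $2$. Summing over disjoint tubes that exhaust the shocks proves the lemma.
\end{proof}

\end{document}
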